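# Compressed Adaptive Gradient Methods for Switching-Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often an online learner must change its decision in order to attain the optimal $O(\sqrt T)$ regret. Earlier work treats oblivious adversaries, and adversaries that see the current decision. We resolve the remaining case of the standard adaptive adversary, which sees all past decisions but not the current one. Our methods share a device with compressed decentralized optimization: an adaptive gradient iterate is exposed only through its compressed difference from a stale copy.

For linear losses on the unit ball, the minimax regret with $S$ switches is of order
$$\sqrt T+\frac{T}{\sqrt S}\exp\big(-\Theta(S^3/T^2)\big).$$
It therefore falls from $T^{2/3}$ to $T^{1/2}$ while $S$ grows by a factor of only $(\log T)^{1/3}$. For Lipschitz convex losses in dimension $d\le T^{1-\varepsilon}$, we prove that $\Theta\big((dT^2\log T)^{1/3}\big)$ switches are necessary and sufficient for $O(\sqrt T)$ regret. The best previous guarantee required $\Theta(T)$ switches.

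## 1 Introduction

We consider online convex optimization (OCO) on a switching budget. In round $t\in[T]$, a learner picks $x_t\in K$ and an adversary picks a loss $f_t$. Both are then revealed. The learner aims to control
$$
\mathbb E\Big[\sum_{t=1}^T f_t(x_t)-\min_{u\in K}\sum_{t=1}^T f_t(u)\Big]
\quad\text{subject to}\quad
\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\}\le S, \tag{1}
$$
where $1\le S\le T$ and the constraint must hold on every run. Such a budget arises whenever each new decision has to be deployed, traded or broadcast. We work under the following assumption.

**Assumption 1.** The set $K$ is a convex body inside the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. Each $f_t$ is convex and $1$-Lipschitz on $K$. The adversary is *adaptive*: $f_t$ may depend on all earlier rounds, but not on the learner's randomness in round $t$.

We write $\mathcal R_{\rm cvx}(T,S)$ for the minimax value of (1) on $K=\mathbb B$, and $\mathcal R_{\rm lin}(T,S)$ for that value when the losses are linear.

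### 1.1 Motivation and challenges

Without a budget, online gradient descent has regret $O(\sqrt T)$ against every type of adversary (Zinkevich, 2003). With a budget, the type matters. If the adversary sees $x_t$ before choosing $f_t$, the minimax regret is $\Theta(T/\sqrt S)$, with no phase transition in $S$ (Chen et al., 2020). If the adversary is oblivious, the dependence on $S$ improves to $T/S$ (Sherman and Koren, 2021).

The adversary of Assumption 1 lies between these two. It describes simultaneous play, and any environment that reacts to deployed decisions. To our knowledge, only the inherited bounds $\Omega(\sqrt T+T/S)$ and $O(T/\sqrt S)$ were known for it.

Low-switching methods for oblivious adversaries reuse one random perturbation over many rounds. An adaptive adversary sees the perturbed decision after one round, so their analyses do not apply. Indeed, a switch can surprise this adversary for only a single round, and the learner must make these isolated rounds pay for a long stay at a stale point. Constraints and nonsmooth losses add to the difficulty, since a large move may be infeasible or may gain almost nothing.

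### 1.2 Our contributions

First, we design a compressed adaptive method for linear losses. It resembles the DAMSCo method of Liu et al. (2025), whose adaptive iterate reaches other agents only through compressed differences from a public copy. We treat a switch as a message. The learner usually plays the stale copy, and with a small probability it plays a magnified correction. Its conditional mean follows a gradient method exactly. The gain from these corrections pays for a decrease in the step size, which makes later corrections rarer.

Second, we extend the method to nonsmooth convex losses on arbitrary convex bodies. The preconditioner becomes the covariance of a log-concave measure on the cone over $K$. The regret is $O(\sqrt T)$ with an absolute constant, using $O((dT^2\log T)^{1/3})$ switches.

Third, we prove matching lower bounds, including the logarithm. They hold even if the budget is imposed only in expectation. Table 1 summarizes the results.

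| Source | Adversary | Losses | Regret | Switches for $O(\sqrt T)$ regret |
|---|---|---|---|---|
| Chen et al. (2020) | sees $x_t$ | linear or convex | $\Theta(T/\sqrt S)$ | $\Theta(T)$ |
| Sherman and Koren (2021); Agarwal et al. (2023) | oblivious | smooth convex | $O(\sqrt T+dT/S)$ | $O(d\sqrt T)$ |
| This paper | adaptive | linear | $\sqrt T+\frac{T}{\sqrt S}e^{-\Theta(S^3/T^2)}$ | $\Theta((T^2\log T)^{1/3})$ |
| This paper | adaptive | convex | $\Theta(T/\sqrt S)$ if $S^3\le dT^2$ | $\Theta((dT^2\log T)^{1/3})$ |

*Table 1: Regret and switching complexity, up to constant factors. The last entry assumes $d\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

### 1.3 Notations

We use $\|\cdot\|$ for the Euclidean norm and $\|M\|_2$ for the spectral norm. We write $\|v\|_M^2=v^\top Mv$ and $a_+=\max\{a,0\}$. Subgradients are always chosen with norm at most $1$. The letters $c,C$ denote positive absolute constants whose values may change from line to line. We do not optimize constants.

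## 2 Related Work

### 2.1 Online Learning with Limited Switching

Low-switching methods for oblivious adversaries go back to Kalai and Vempala (2005) and Geulen et al. (2010). They were extended to OCO by Anava et al. (2015), Sherman and Koren (2021), and Agarwal et al. (2023). For finite action sets, Altschuler and Talwar (2018) show that an adaptive adversary forces linear regret whenever $S=o(T)$.

The closest work is Chen et al. (2020). Their mini-batch gradient method has regret $O(T/\sqrt S)$, and we use it for small budgets. Our Lemma C.1 adapts their one-dimensional threshold adversary. Their lower bound requires the adversary to see $x_t$, so it does not conflict with our upper bounds.

### 2.2 Compressed and Adaptive Gradient Methods

Compression of the difference from a reference point appears in Koloskova et al. (2019) and, in unbiased form, in Mishchenko et al. (2019). Liu et al. (2025) combine it with adaptive updates, and control the resulting errors by Lyapunov functions. We use an unbiased rescaling of one of their example compressors, which sends a vector with probability $p$. They do not study regret or switching.

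Paying for lazy blocks by occasional amplified play appears in Kanade et al. (2012), for distributed experts and an oblivious adversary. Our first potential combines the strategy of Abernethy, Bartlett, Rakhlin and Tewari (2008) with an AdaGrad accumulator (Duchi et al., 2011). Our second is a continuous analogue of the inverse-power potentials of Audibert and Bubeck (2009). Randomizing within an inscribed ellipsoid follows Abernethy, Hazan and Rakhlin (2008).

## 3 Online Methods with Compressed Corrections

For $p\in(0,1]$, let $\mathcal Q_p[v]$ equal $v/p$ with probability $p$, and $0$ otherwise. Both of our methods proceed in blocks of at most
$$B=\lceil 8T/S\rceil\le 9T/S$$
rounds. A block has a reference point $x$, a matrix $M\succ0$ and a radius $r>0$ such that
$$x+rM^{1/2}\mathbb B\subseteq K. \tag{2}$$

> **Algorithm 1: One compressed block**
>
> 1. **Input:** $x,M,r$ and a constant $A$. Set $s=0$.
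> 2. In each round $t$:
> 3. &emsp; Set $p_t=A\|s\|_M$ and $D_t=-rMs/\|s\|_M$, with $D_t=0$ if $s=0$.
> 4. &emsp; With probability $p_t$, *jump* by playing $x+D_t$. Otherwise play $x$.
> 5. &emsp; Take $g_t\in\partial f_t(x)$ and set $s\leftarrow s+g_t$.
> 6. &emsp; Return $s$ if there was a jump, the block has $B$ rounds, or $t=T$.

Lines 3–4 play $x+\mathcal Q_{p_t}[-ArMs]$. The conditional mean of the decision is thus the preconditioned gradient iterate $x-ArMs$. We will ensure that every block satisfies
$$AB\|M\|_2^{1/2}\le 1/8, \tag{3}$$
which gives $p_t\le1/8$. Once $S$ switches have been made, the learner keeps its decision until the end. We call this *freezing*.

### 3.1 Compressed Adaptive Method for Linear Losses

> **Algorithm 2: Linear losses on $\mathbb B$**
>
> 1. **Input:** $V_0>0$. Set $G=0$, $V=V_0$, $A=12$.
> 2. While rounds remain:
> 3. &emsp; Set $w=\sqrt{V+\|G\|^2}$, $x=-G/w$ and $P=I-xx^\top$.
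> 4. &emsp; Run Algorithm 1 with $M=P/V$ and $r=V/(3w)$, obtaining $s$.
> 5. &emsp; Set $G\leftarrow G+s$ and $V\leftarrow V+\|s\|_P^2$.

The accumulator $V$ records second moments of block sums. When gradients are aligned within blocks, $V$ grows and the jump probabilities fall. Each round takes $O(d)$ time.

### 3.2 Compressed Adaptive Method for Convex Losses

For general losses we maintain a convex function $U$ on $K$. Its value at $u$ is a lower bound on the regret allowance that remains against the comparator $u$. Below, $b\ge1$ is the absolute constant in (6).

> **Algorithm 3: Convex losses on $K$**
>
> 1. **Input:** $\varepsilon\in(0,1)$. Set $\beta=\lceil4d/\varepsilon\rceil$, $A=108b^3$ and $U(u)=\sqrt T(1+\|u\|^2/2)$.
> 2. While rounds remain:
> 3. &emsp; Let $\nu$ be the law on $K\times(0,\infty)$ with density proportional to $\eta^{\beta-1}e^{-\eta U(u)}$.
> 4. &emsp; Set $\bar\eta=\mathbb E_\nu\eta$, $x=\mathbb E_\nu[\eta u]/\bar\eta$ and $\xi=\eta(u-x)$.
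> 5. &emsp; Run Algorithm 1 with $M=\mathbb E_\nu[\xi\xi^\top]$ and $r=1/(6b\bar\eta)$.
> 6. &emsp; For each round $t$ of the block, take $g_t'\in\partial f_t(x+D_t)$ and add to $U$ the function
> $$\phi_t(u)=\langle g_t,u-x\rangle+p_t\langle g_t'-g_t,u-x\rangle_+-p_t\langle g_t',D_t\rangle+A/\sqrt T.$$

The hinge in Line 6 handles nonsmoothness. If a kink makes a jump unprofitable, the same kink raises the loss of many comparators, and the hinge records this increase. Algorithm 3 uses exact moments of $\nu$, and we make no claim about its running time.

## 4 Regret Analysis

We state the results here and prove them in the appendices.

### 4.1 Results for Linear Losses

**Theorem 4.1.** For every $d\ge1$ and $1\le S\le T$,
$$
c\Big(\sqrt T+\frac{T}{\sqrt S}e^{-CS^3/T^2}\Big)\le\mathcal R_{\rm lin}(T,S)\le C\Big(\sqrt T+\frac{T}{\sqrt S}e^{-cS^3/T^2}\Big).
$$

**Remark 1 (Phase transition).** Let $S=\lceil T^\alpha\rceil$ for a fixed $\alpha\in[0,1]$. The regret has order $T^{1-\alpha/2}$ if $\alpha\le2/3$, and order $T^{1/2}$ if $\alpha>2/3$. Its exponent is discontinuous at $\alpha=2/3$. Intuitively, $S$ surprise moves can recover a loss of order $S$, while staleness costs $T/\sqrt S$. These balance at $S=T^{2/3}$.

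### 4.2 Results for Convex Losses

**Theorem 4.2.** For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Suppose that Assumption 1 holds, $T\ge2$, $d\le T^{1-\varepsilon}$ and $S^3\ge C_\varepsilon dT^2\log T$. Then Algorithm 3 makes at most $S$ switches and has expected regret at most $C_*\sqrt T$, where $C_*$ is an absolute constant.

**Theorem 4.3.** Let $K=\mathbb B$. Consider any learner that makes at most $S$ switches in expectation against every adaptive adversary. Some adversary satisfying Assumption 1 forces expected regret at least
$$
\max\Big\{\sqrt{T/2},\ \frac{T}{384\sqrt S}\exp\Big(-\frac{CS^3}{dT^2}\Big)\Big\}.
$$
With $d$ replaced by $1$ in this expression, the bound holds for linear losses in every dimension.

**Corollary 4.4.** Fix $\varepsilon\in(0,1)$ and a sufficiently large constant $C'$. For large $T$ and $d\le T^{1-\varepsilon}$, the least $S$ with $\mathcal R_{\rm cvx}(T,S)\le C'\sqrt T$ is $\Theta((dT^2\log T)^{1/3})$. Moreover, $\mathcal R_{\rm cvx}(T,S)=\Theta(T/\sqrt S)$ whenever $S^3\le dT^2$.

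**Remark 2 (Linear losses are not the hardest).** The usual reduction from convex to linear losses evaluates a subgradient at $x_t$. The resulting linear loss depends on the current randomness, so Assumption 1 is not preserved. Our results show that no reduction can avoid this: convex losses need a factor of order $d^{1/3}$ more switches.

## 5 Conclusion

We have determined, up to constants, the number of switches needed for optimal regret against adaptive adversaries. This covers linear losses in every dimension and convex losses with $d\le T^{1-\varepsilon}$. For linear losses we also obtain the shape of the transition. For convex losses, the exact regret inside the window $dT^2\ll S^3\ll dT^2\log T$ remains undetermined.

## A Analysis of Algorithms 1 and 2

We analyze the algorithms without freezing, and account for freezing in Lemma A.2. From now on, $s$ denotes the final sum of a block. Define
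$$\bar\ell_t=(1-p_t)f_t(x)+p_tf_t(x+D_t).$$

**Lemma A.1.** In every block,
$$-\sum_tp_t\langle g_t,D_t\rangle=\frac{Ar}{2}\Big(\|s\|_M^2-\sum_t\|g_t\|_M^2\Big). \tag{4}$$

*Proof.* We have $p_tD_t=-ArM\sum_{\tau<t}g_\tau$, where the sum is within the block. Now expand $\|\sum_tg_t\|_M^2$. ∎

The next lemma converts a bound on second moments into a bound on switches.

**Lemma A.2.** Let $S\ge T^{2/3}$. Suppose that on every run all blocks satisfy (2) and (3), and that
$$
\sum_{\rm blocks}\|s\|_M^2\le\frac{S^3}{2^{15}A^2T^2},\qquad
\sum_{t=1}^T\bar\ell_t-\min_{u\in K}\sum_{t=1}^Tf_t(u)\le\rho. \tag{5}
$$
Then the learner with freezing has expected regret at most $\rho+C$.

*Proof.* Let $p_*=S/(32T)$. By (3), $A\|g_t\|_M\le1/(8B)\le p_*/2$. Hence a jump with $p_t>p_*$ ends a block with $A\|s\|_M\ge p_*/2$. By (5), the number of these jumps is at most
$$\frac{4A^2}{p_*^2}\cdot\frac{S^3}{2^{15}A^2T^2}=\frac S8.$$

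Generate the jumps by comparing independent uniform variables with $p_t$. The number of jumps with $p_t\le p_*$ is then at most a $\mathrm{Binomial}(T,p_*)$ variable. By the Chernoff bound, it exceeds $S/16$ with probability at most $e^{-S/96}$.

At most $T/B\le S/8$ blocks reach length $B$. A switch occurs only at a jump or at the start of a new block. Outside the exceptional event, the number of switches is therefore at most $2(S/8+S/16)+S/8<S$.

Regret always lies in $[-2T,2T]$. So freezing changes its expectation by at most $4Te^{-S/96}\le4S^{3/2}e^{-S/96}\le C$. Finally, $f_t$ is chosen without the randomness of round $t$, which gives $\mathbb Ef_t(x_t)=\mathbb E\bar\ell_t$ for the learner without freezing. ∎

**Proof of the upper bound in Theorem 4.1.** Put $k=S^3/(2^{16}\cdot144\,T^2)$. If $k<1$, the mini-batch bound $O(T/\sqrt S)$ suffices. If $k\ge1$, run Algorithm 2 with
$$V_0=T+2TBe^{-k}.$$
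We verify the hypotheses of Lemma A.2.

*Condition (2).* Let $\theta=\sqrt V/w$. Then $\|x\|^2=1-\theta^2$, $P^{1/2}x=\theta x$ and $rM^{1/2}=(\theta/3)P^{1/2}$. For $\|v\|\le1$,
$$\|x+rM^{1/2}v\|^2\le1-\theta^2+\tfrac23\theta^2+\tfrac19\theta^2\le1.$$

*Condition (3).* From $k\ge1$ we get $T\ge S\ge200T^{2/3}$. Thus $96B\le5T^{1/3}\le\sqrt T\le\sqrt V$. Since $\|M\|_2\le1/V$, (3) follows.

*Second moments.* Each block multiplies $V$ by $1+\|s\|_M^2$, and $\|s\|_M\le1$. Also, $V\le V_0+TB$ throughout. Therefore
$$\sum_{\rm blocks}\|s\|_M^2\le2\log(1+TB/V_0)\le2\log(1+e^k/2)\le2k.$$
This is the first inequality in (5).

*Regret.* Let $w^+$ be the value of $w$ after a block. Since $\|s\|^2=\|s\|_P^2+\langle x,s\rangle^2$,
$$(w^+)^2=(w-\langle x,s\rangle)^2+2\|s\|_P^2.$$
We have $|\langle x,s\rangle|\le B\le w/2$, so
$$w^+\le w-\langle x,s\rangle+2\|s\|_P^2/w.$$
By (4), the same block satisfies
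$$\sum_t\bar\ell_t=\langle x,s\rangle-\frac{2\|s\|_P^2}{w}+\frac2w\sum_t\|g_t\|_P^2.$$
Add the last two displays and sum over blocks. The final value of $w$ is at least $\|\sum_{t=1}^Tg_t\|=-\min_{u\in\mathbb B}\sum_tf_t(u)$. Thus the second inequality in (5) holds with
$$\rho=\sqrt{V_0}+\frac{2T}{\sqrt{V_0}}\le3\sqrt{V_0}\le3\sqrt T+\frac{13T}{\sqrt S}e^{-k/2}.$$
Lemma A.2 completes the proof. ∎

## B Analysis of Algorithm 3

Let $\|Y\|_{\psi_1}=\inf\{\lambda>0:\mathbb Ee^{|Y|/\lambda}\le2\}$. We use two classical facts about log-concave measures.

The first is Borell's lemma (Borell, 1974). There is an absolute constant $b\ge1$ such that every linear functional $Y$ of a log-concave random vector satisfies
$$\|Y\|_{\psi_1}\le b\,\mathbb E|Y|. \tag{6}$$
If $Y$ is centered, then $\mathbb EY_+=\mathbb E|Y|/2$. Together with $\mathbb EY^2\le2\|Y\|_{\psi_1}^2$, this gives
$$\mathbb EY_+\ge\sqrt{\mathbb EY^2}/(3b). \tag{7}$$

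The second is the inequality of Brascamp and Lieb (1976). Suppose a probability density on an open convex set is proportional to $e^{-V_1-V_2}$, where $V_1$ is $C^2$ with $\nabla^2V_1\succ0$, and $V_2$ is convex. Then every smooth $h$ of finite variance satisfies
$$\operatorname{Var}h\le\mathbb E\langle\nabla h,(\nabla^2V_1)^{-1}\nabla h\rangle. \tag{8}$$
The case of nonsmooth $V_2$ follows from the smooth case by mollifying on compact convex subsets.

Our Lyapunov function is
$$Z(U)=\frac1{\Gamma(\beta)\operatorname{vol}K}\int_K\int_0^\infty\eta^{\beta-1}e^{-\eta U(u)}\,d\eta\,du.$$
If $Z(U)$ is finite, then $U\ge0$ on $K$ by continuity, and $Z(U)$ is the average of $U^{-\beta}$ over $K$. We prove by induction over blocks that
$$Z(U)\le T^{-\beta/2}\qquad\text{and}\qquad\max_KU\le\bar U:=(A+4)T. \tag{9}$$
Both inequalities hold initially. Each $\phi_t$ is convex, so $U-\frac{\sqrt T}2\|\cdot\|^2$ is always convex.

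**Lemma B.1.** Assume the hypotheses of Theorem 4.2, with $C_\varepsilon$ large enough. If (9) holds at the start of a block, then the block is well defined, (2) and (3) hold, and
$$M\preceq(2\bar\eta/\sqrt T)\,I. \tag{10}$$

*Proof.* We first bound $U$ from below. Let $u_*$ minimize $U$, and take any $\mu\in(0,\bar U]$ with $\mu\ge U(u_*)$. By convexity, $U\le2\mu$ on $u_*+(\mu/\bar U)(K-u_*)$. So (9) gives $(2\mu)^{-\beta}(\mu/\bar U)^d\le T^{-\beta/2}$, that is,
$$\frac{2\mu}{\sqrt T}\ge\Big(\frac{\sqrt T}{2\bar U}\Big)^{d/(\beta-d)}.$$
Since $d/(\beta-d)\le\varepsilon/3$, we obtain $\min_KU\ge cT^{1/2-\varepsilon/6}$.

Given $u$, the variable $\eta$ has a Gamma law with shape $\beta$ and rate $U(u)$. Hence all moments of $\nu$ are finite, and
$$\bar\eta\le C\beta T^{-1/2+\varepsilon/6}. \tag{11}$$
Moreover, $x\in K$, $\mathbb E_\nu\xi=0$, and $M\succ0$ because $K$ has nonempty interior.

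Next, change variables to $(y,\eta)$ with $y=\eta u$. The density on the cone over $K$ is proportional to $\eta^{\beta-1-d}e^{-\eta U(y/\eta)}$. The perspective of a convex function is convex. So this density has the form $e^{-V_1-V_2}$, with $V_2$ convex and
$$V_1(y,\eta)=\frac{\sqrt T\|y\|^2}{2\eta}-(\beta-1-d)\log\eta.$$
The Hessian form of $V_1$ in a direction $(v,\tau)$ is
$$\frac{\sqrt T}{\eta}\|v-\tau u\|^2+\frac{\beta-1-d}{\eta^2}\,\tau^2,$$
which is positive definite. Thus $(y,\eta)$ is log-concave, and both $\xi=y-\eta x$ and $\eta$ are linear in it.

For $a\in\mathbb R^d$, the derivative of $\langle a,\xi\rangle$ in the direction $(v,\tau)$ is $\langle a,v-\tau u\rangle+\tau\langle a,u-x\rangle$. So (8) gives
$$\|a\|_M^2\le\frac{\bar\eta\|a\|^2}{\sqrt T}+\frac{\|a\|_M^2}{\beta-1-d}.$$
As $\beta-1-d\ge2$, this proves (10).

By (7), every $a\in\mathbb R^d$ satisfies
$$\max_{u\in K}\langle a,u-x\rangle\ge\frac{\mathbb E_\nu\langle a,\xi\rangle_+}{\bar\eta}\ge\frac{\|a\|_M}{3b\bar\eta}\ge r\|a\|_M.$$
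This comparison of support functions proves (2).

Finally, combine (10), (11), $\beta\le5d/\varepsilon$, $B\le9T/S$ and the lower bound on $S$. They give
$$B^2\|M\|_2\le C\varepsilon^{-1}C_\varepsilon^{-2/3}(d/T)^{1/3}T^{\varepsilon/6}\le C\varepsilon^{-1}C_\varepsilon^{-2/3}.$$
This implies (3) when $C_\varepsilon$ is large enough. ∎

**Lemma B.2.** For every $u\in K$,
$$\phi_t(u)\le f_t(u)-\bar\ell_t+A/\sqrt T.$$

*Proof.* Let $z=x+D_t$. Convexity gives $f_t(u)-f_t(x)\ge\langle g_t,u-x\rangle$ and $f_t(x)-f_t(z)\ge-\langle g_t',D_t\rangle$. Their sum is one lower bound on $f_t(u)-f_t(z)$. Another is $\langle g_t',u-x\rangle-\langle g_t',D_t\rangle$. Taking the larger of the two,
$$f_t(u)-f_t(z)\ge\langle g_t,u-x\rangle+\langle g_t'-g_t,u-x\rangle_+-\langle g_t',D_t\rangle.$$
Multiply this by $p_t$, and add $1-p_t$ times the first inequality of the proof. ∎

The following lemma is the main step. It shows that the Lyapunov function decreases by the quantity that controls the switches.

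**Lemma B.3.** Under the conditions of Lemma B.1, the function $U^+$ at the end of the block satisfies
$$Z(U^+)\le(1-\|s\|_M^2)\,Z(U).$$

*Proof.* Put $\sigma=\|s\|_M$, $a_t=g_t'-g_t$ and $J=\sum_tp_t\|a_t\|_M$. By (3),
$$\sigma\le\frac1{8A},\qquad J\le\frac1{32A}. \tag{12}$$

The definitions of $A$ and $r$ give $Ar/2=9b^2/\bar\eta$. Then (10) gives $(Ar/2)\|g_t\|_M^2\le A/\sqrt T$. We also have $\langle a_t,D_t\rangle\le r\|a_t\|_M$. Write $g_t'=g_t+a_t$ in $\phi_t$ and apply (4) to obtain
$$
\eta\sum_t\phi_t(u)\ge X:=\langle s,\xi\rangle+\sum_tp_t\langle a_t,\xi\rangle_++\frac{\eta}{\bar\eta}\Big(9b^2\sigma^2-\frac J{6b}\Big).
$$
Hence $Z(U^+)/Z(U)\le\mathbb E_\nu e^{-X}$.

By (7) and $\mathbb E_\nu\xi=0$,
$$\mathbb E_\nu X\ge9b^2\sigma^2+\frac J{6b}.$$
By (6), the triangle inequality and (12),
$$\|X\|_{\psi_1}\le b\Big(\sigma+J+9b^2\sigma^2+\frac J{6b}\Big)\le\lambda:=2b(\sigma+J)\le1.$$
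If $\lambda=0$, then $X=0$ and the claim holds. Otherwise, the terms of order at least two in the series of $e^{-X}$ sum to at most $\lambda^2(e^{|X|/\lambda}-1)$, whose expectation is at most $\lambda^2$. Therefore
$$
\mathbb E_\nu e^{-X}\le1-9b^2\sigma^2-\frac J{6b}+8b^2(\sigma^2+J^2)\le1-\sigma^2.
$$
The last step uses $b\ge1$ and $J\le1/(48b^3)$, which follows from (12). ∎

**Proof of Theorem 4.2.** By Lemma B.2, at the end of any block,
$$U(u)\le(A+\tfrac32)\sqrt T+\sum_t\big(f_t(u)-\bar\ell_t\big), \tag{13}$$
where the sum is over all rounds so far. Each summand is at most $2$, so $U\le\bar U$. Together with Lemmas B.1 and B.3, this completes the induction for (9).

The final $U$ is nonnegative. So (13) gives the second inequality in (5) with $\rho=(A+\frac32)\sqrt T$.

The final $Z(U)$ is at least $\bar U^{-\beta}$, and the initial one is at most $T^{-\beta/2}$. Lemma B.3 therefore gives
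$$\sum_{\rm blocks}\|s\|_M^2\le\beta\log\big((A+4)\sqrt T\big)\le C\varepsilon^{-1}d\log T.$$
For large $C_\varepsilon$, this implies the first inequality in (5), and also $S\ge T^{2/3}$. Apply Lemma A.2. ∎

## C Lower Bounds

We begin with a game on one coordinate at one scale.

**Lemma C.1.** Let $n\ge1$ be an integer, $1\le q\le n^{2/3}$ and $a=n/\sqrt q$. There is a deterministic rule choosing $\sigma_t\in\{-1,0,1\}$ from $z_0,\dots,z_{t-1}\in[-1,1]$ with the following property. For every sequence $z_0,\dots,z_n$, the quantities $G=\sum_{t=1}^n\sigma_t$ and $N=\sum_{t=1}^n\mathbf 1\{z_t\ne z_{t-1}\}$ satisfy
$$|G|\le2a,\qquad\sum_{t=1}^n\sigma_tz_t+|G|\ge\frac a4-\frac{3aN}{q}.$$

*Proof.* Note that $a\ge q\ge1$, and let $H=\lceil a\rceil\le2a$. The rule proceeds in runs. At the start of a run, let $z$ be the last observed value and $G'$ the current sum of signs. Choose $\sigma\in\{-1,1\}$ with $\sigma(z+G'/H)\ge0$. Repeat this sign up to and including the next round with $z_t\ne z_{t-1}$. If the sum of signs ever reaches $\pm H$, end the run and output $0$ from then on. Thus $|G|\le H$.

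In a run of length $L$, we have $z_t=z$ except possibly in the last round. An exception lowers $\sum_t\sigma_tz_t$ by at most $2$. Also,
$$L\sigma z\ge-\frac{L\sigma G'}H=\frac{G'^2-(G'+\sigma L)^2+L^2}{2H}.$$
Summing over runs gives
$$\sum_t\sigma_tz_t+|G|\ge|G|-\frac{G^2}{2H}+\frac1{2H}\sum_{\rm runs}L^2-2N.$$

If $|G|=H$, the right side is at least $a/2-2N$. Otherwise, at most $N+1$ runs cover all $n$ rounds. By Cauchy–Schwarz and the inequality $1/y\ge2-y$ for $y>0$,
$$\frac1{2H}\sum_{\rm runs}L^2\ge\frac{n^2}{4a(N+1)}=\frac a4\cdot\frac q{N+1}\ge\frac a4\Big(1-\frac Nq\Big).$$
Since $|G|\ge G^2/(2H)$ and $2N\le2aN/q$, the claim follows in both cases. ∎

We now repeat this game at geometrically increasing scales, and stop at a scale where the learner switches too rarely.

**Proof of Theorem 4.3.** Linear losses with independent uniform signs on the first coordinate force regret at least $\sqrt{T/2}$, by Khintchine's inequality. Put $C_0=4\cdot144^3$. If $C_0S^2>T^2$, then $T/(384\sqrt S)\le\sqrt{T/2}$ and we are done. So assume $C_0S^2\le T^2$.

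*Parameters.* Set
$$
m=\min\{d,S\},\quad k=\Big\lceil\frac{C_0S^3}{mT^2}\Big\rceil,\quad n=\Big\lfloor\frac T{km}\Big\rfloor,\quad q=\frac{144S}{km},\quad a=\frac n{\sqrt q}.
$$
Then $km\le2S\le T$, so $n\ge T/(2km)$ and $q\ge1$. The definition of $k$ gives $q^3\le T^2/(2km)^2\le n^2$. Thus Lemma C.1 applies.

*The adversary.* There are $k$ stages. In stage $j$, the adversary plays the game of Lemma C.1 once for each coordinate $i\in[m]$. It takes $z_t$ to be $\sqrt m\,(x_t)_i$ clipped to $[-1,1]$, with $x_0=0$. It uses the loss
$$f_t(x)=64^{j-k}\,\big|(x)_i+\sigma_t/\sqrt m\big|$$
when $\sigma_t\ne0$, and $f_t=0$ otherwise. Any remaining rounds have zero loss. This adversary satisfies Assumption 1.

Let $u$ have first $m$ coordinates in $[-m^{-1/2},m^{-1/2}]$ and all other coordinates zero. Then $u\in\mathbb B$, and
$$f_t(x_t)-f_t(u)\ge\frac{64^{j-k}}{\sqrt m}\,\sigma_t\big(z_t-\sqrt m\,u_i\big). \tag{14}$$

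*The stopping stage.* Let $N_l$ count the rounds of stage $l$ with $x_t\ne x_{t-1}$. The budget gives $\sum_l\mathbb EN_l\le S+1\le2S$. Hence
$$\sum_{j=1}^k\sum_{l\le j}64^{l-j}\,\mathbb EN_l\le3S.$$
So some deterministic $j$ has inner sum at most $3S/k$. Modify the adversary to use zero losses after this stage. The law of the first $j$ stages is unchanged.

*The regret.* Let $G_{l,i}$ be the final sum of signs for coordinate $i$ in stage $l$. Choose $u_i=-\operatorname{sign}(G_{j,i})/\sqrt m$. Consider the sum of $\sigma_t(z_t-\sqrt m\,u_i)$ over one game in which the learner makes $N$ switches. By Lemma C.1, this sum is at least $a/4-3aN/q$ in stage $j$. In an earlier stage it is at least $-4a-3aN/q$, since $|G_{l,i}|\le2a$. By (14), the expected regret is therefore at least
$$
\frac{64^{j-k}a}{\sqrt m}\Big(\frac m4-\frac{4m}{63}-\frac{9S}{kq}\Big)\ge\frac{64^{1-k}a\sqrt m}{16}\ge\frac{64^{1-k}}{\sqrt k}\cdot\frac T{384\sqrt S}.
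$$
Here we used $9S/(kq)=m/16$ and $a\sqrt m\ge T/(24\sqrt{kS})$.

We have $64^{1-k}/\sqrt k\ge e^{-5(k-1)}$. If $m=d$, then $k-1\le C_0S^3/(dT^2)$. If $m=S$, then $k=1$. This proves the bound for convex losses.

For linear losses, run the construction with $m=1$. On $\mathbb B$ we have $|(x)_1+\sigma|=1+\sigma(x)_1$ for $\sigma=\pm1$. Dropping the constant makes the losses linear and leaves (14) unchanged. This also proves the lower bound in Theorem 4.1. ∎

**Proof of Corollary 4.4.** Theorem 4.2 gives the upper bound on the least budget. If its threshold exceeds $T$, ordinary online gradient descent gives that bound instead.

For the lower bound, suppose that $S\le(dT^2\log T)^{1/3}$ and $\mathcal R_{\rm cvx}(T,S)\le C'\sqrt T$. Then $T/S\ge T^{\varepsilon/3}(\log T)^{-1/3}$. For large $T$, Theorem 4.3 gives
$$\frac{CS^3}{dT^2}\ge\frac12\log\frac TS-\log(384C')\ge\frac{\varepsilon}{12}\log T.$$
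Thus $S\ge c(\varepsilon dT^2\log T)^{1/3}$. The last assertion follows from Theorem 4.3 and the mini-batch bound $O(T/\sqrt S)$. ∎
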